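# Multivariate Density Estimation via Sparsity Alone: Overlap Sums and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a density whose square root has a sparse expansion in an infinite dictionary. The usual theory charges each term the logarithm of the size of the dictionary, and so requires a resolution cutoff or a compactness assumption. We show that under Hellinger loss the size can be replaced by an *overlap sum*, which is finite for wavelets of all scales and locations. Among conditions on the envelopes of the atoms, finiteness of an overlap sum is also necessary. As a consequence, ideal spatial adaptation is possible for every density on $\mathbb R^p$, at the price $p+\log n$. For the spatially sparse densities of Liu and Wong, the minimax squared risk is of exact order $\min\{1,(p+\log n)/n\}^{1-1/(2\beta)}$, with constants free of the dimension. On the same class, histograms on binary partitions need exponentially many observations.

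## 1. Introduction

Smoothness gives little protection against the curse of dimensionality in density estimation, and sparsity is a natural substitute. Liu and Wong [15] proposed a particularly clean form of it. They expand $\sqrt f$ in the Haar basis of $[0,1]^p$, sort the coefficients by size, and assume that

$$|\theta|_{(k)}\le Ak^{-\beta}\quad\text{for all }k\ge1,\qquad \beta>1/2. \tag{1.1}$$

Nothing is said about the scales or locations of the large coefficients. In this paper we determine what can be learned under assumptions of this kind, and how the answer depends on the dictionary and on the dimension.

### 1.1. Challenges in estimation under sparsity

In the Gaussian sequence model with $M$ coordinates and noise variance $1/n$, thresholding comes within a factor of order $\log M$ of the *ideal risk* $\sum_i\min(\theta_i^2,1/n)$ [11]. With infinitely many coordinates, sparsity must be supplemented by a tail condition that makes the class compact [10].

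For example, take the normalized indicators of the $2^L$ dyadic intervals of length $2^{-L}$. Their sorted Haar coefficients decay geometrically, uniformly in $L$. They are orthonormal, so at a fixed noise level they cannot be told apart as $L\to\infty$.

As square roots of densities, however, the same functions are easy to tell apart, because a few observations reveal the interval. The difficulty is to turn this observation into a method when there are many atoms, which may overlap, cancel each other, and only approximate $\sqrt f$.

### 1.2. Sparse and noncompact models

Wavelet thresholding for densities was developed in [12]. The oracle inequality of [18] needs no assumption on the support, but it concerns $L^2$ loss and stops at a finite resolution. Sparse combinations from finite dictionaries are treated in [8]. Expansions of $\sqrt f$ appear in [17]. Birgé [6, 7] obtained Hellinger bounds for such expansions by model selection with deterministic weights, so that the cost of an atom grows with its position in a fixed list.

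Two existing methods dispense with compactness. The $\rho$-estimators of [2, 3] handle models of finite Vapnik–Chervonenkis dimension. For piecewise polynomial atoms, Haar functions included, that route should also give upper bounds of our form up to logarithmic factors. Sample compression [1] describes each component of a mixture by a few observations, and gives bounds in total variation. We borrow from both. Our condition requires no algebraic structure, allows cancellation between atoms, and has a converse.

### 1.3. Contribution of the paper

For a dictionary of unit vectors, define

$$S_m=\sup_\psi\sum_{\psi'}\Big(\int|\psi\psi'|\Big)^m .$$

Our main result is that each term of a sparse expansion costs $m\log n+\log S_m$ in place of $\log M$, with no assumption on the density. We prove two converses. A logarithmic cost for all dictionaries with given envelopes forces some $S_m$ to be finite. Also, in every orthonormal system, the ideal risk bounds the minimax Hellinger risk over a hyperrectangle from below.

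We then obtain the minimax rate under (1.1) for all $n$ and $p$. The sample size needed for a given accuracy is linear in $p$. Sparsity alone therefore does remove the curse of dimensionality, as Liu and Wong suggested, although adaptive partitioning does not achieve this.

Section 2 defines the estimator and states the main results. Sections 3 and 4 contain their proofs. Sections 5 to 7 apply them to spatial adaptation, bounded variation, and sums of boxes or Gaussians.

## 2. An estimator based on overlap

Let $Y_1,\dots,Y_n$, $n\ge2$, be independent with density $f$ on a $\sigma$-finite space $(\Omega,\mathcal B,\mu)$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $\rho(f,q)=\|\sqrt f-\sqrt q\|$ for the Hellinger distance. The minimax risk over a class $\mathcal F$ is

$$\mathcal R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\,\rho^2(f,\hat f).$$

A *root* of $f$ is any real function $g$ with $g^2=f$. The letters $c$ and $C$ denote positive constants, which may change from line to line and are absolute unless stated otherwise.

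### 2.1. Dictionaries and envelopes

**Definition 2.1.** An *envelope system* is a countable family $(e_i)$ of nonnegative functions with $\|e_i\|=1$, repetitions being allowed. Its affinities and *overlap sums* are

$$a_{ij}=\int e_ie_j\,d\mu,\qquad S_m=\sup_i\sum_j a_{ij}^m,\qquad m=1,2,\dots$$

A dictionary $(\psi_i)$ of real functions is *subordinate* to $(e_i)$ if $|\psi_i|\le e_i$ for all $i$.

For a dictionary of unit vectors we take $e_i=|\psi_i|$. If there are $M$ atoms, then $1\le S_m\le M$.

### 2.2. The estimator

Fix a subordinate dictionary and an $m$ with $S_m<\infty$. Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$.

The first part assigns weights to the atoms. For $y=(y_1,\dots,y_m)$ let

$$\ell_i(y)=\prod_{k=1}^m e_i(y_k),\qquad Z(y)=\sum_j\ell_j(y),\qquad \pi_y(i)=\frac{\ell_i(y)}{Z(y)},$$

with $\pi_y=0$ if $Z(y)\in\{0,\infty\}$. Let $\hat\pi(i)=n^{-m}\sum_y\pi_y(i)$, where $y$ runs over the ordered $m$-tuples of observations with distinct indices at most $n_1$. Then $\sum_i\hat\pi(i)\le1$. Averaging posteriors over small training samples is an idea from objective Bayesian analysis [16]. Sums of affinities play a related role in [5].

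A *candidate* is a nonempty finite sequence $s=((j_1,z_1),\dots,(j_r,z_r))$ of indices and integers such that $u_s=n^{-2}\sum_kz_k\psi_{j_k}\ne0$. Its density and weight are

$$q_s=\frac{u_s^2}{\|u_s\|^2},\qquad W(s)=\prod_{k=1}^r\frac{\hat\pi(j_k)+S_m^{-1}\sum_{l<k}a_{j_lj_k}^m}{5k(1+|z_k|)^2}. \tag{2.1}$$

Thus an atom can be suggested either by the data or by an earlier atom. The sum of the $k$th factor over $(j_k,z_k)$ is at most $(\pi^2/3-1)/5<1/2$. Hence $\sum_sW(s)\le1$.

The second part of the sample, with empirical measure $P_{n_2}$, selects among the candidates of positive weight by the rule of [2]. With $0/0=0$, put

$$t_{ss'}=\frac{\sqrt{q_{s'}}-\sqrt{q_s}}{\sqrt{q_{s'}}+\sqrt{q_s}},\qquad \Delta_s=\frac{32}{n_2}\log\frac1{W(s)},\qquad \gamma(s)=\Delta_s+\sup_{s'}\{P_{n_2}t_{ss'}-\Delta_{s'}\}.$$

Let $\hat s$ be the first candidate, in a fixed enumeration, with $\gamma(\hat s)\le\inf\gamma+1/n_2$. Set $\hat f=q_{\hat s}$. If no candidate has positive weight, let $\hat f$ be any fixed density.

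### 2.3. Main results on convergence rate

**Theorem 2.1.** For every density $f$, every root $g$ of $f$, and every combination $u=\sum_{k=1}^K\alpha_k\psi_{i_k}$ with $K\ge1$,

$$\mathbb E_f\,\rho^2(f,\hat f)\le C\Big\{\|g-u\|^2+\frac Kn\big(m\log(n+\|\alpha\|_1)+\log S_m\big)\Big\}.$$

Write $\Lambda_n=m\log n+\log S_m$.

**Corollary 2.1.** If the dictionary is orthonormal and $f$ has a root $\sum_i\theta_i\psi_i$, then

$$\mathbb E_f\,\rho^2(f,\hat f)\le C\sum_i\min\{\theta_i^2,\Lambda_n/n\}.$$

*Proof.* Keep the terms with $\theta_i^2>\Lambda_n/n$. Their number $K$ is at most $n/\Lambda_n$, so $\|\alpha\|_1\le\sqrt K\le n$, and Theorem 2.1 applies. If there are no such terms, the sum equals one, while $\rho^2\le2$. ∎

The overlap condition is already forced by expansions with two terms.

**Theorem 2.2.** Let $\mu$ be atomless, let $(e_i)$ be an envelope system, and let $m_0\ge1$ and $s_0\ge0$. Suppose that, for every subordinate dictionary and every $n\ge2$, the densities of the form $(\alpha_1\psi_i+\alpha_2\psi_j)^2$ with $|\alpha_1|,|\alpha_2|\le1$ have minimax risk at most $(m_0\log n+s_0)/n$. Then

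$$\log S_m\le C\big(s_0+m_0\log(2m_0)\big)\quad\text{for some }m\le Cm_0 .$$

In particular, $\Lambda_n\le C(m_0\log n+s_0)$ for $n\ge m_0$. So, for given envelopes, Theorem 2.1 matches every achievable logarithmic cost up to an absolute constant.

The next result is a Hellinger counterpart of the hyperrectangle bound of [13]. For an orthonormal system $(\psi_i)$ and a unit vector $\tau\in\ell^2$, let $\mathcal H(\tau)$ be the set of densities having a root $\sum_i\theta_i\psi_i$ with $|\theta_i|\le2|\tau_i|$ for all $i$. Let $R_n(\tau)=\sum_i\min(\tau_i^2,1/n)$.

**Theorem 2.3.** For every orthonormal system and every unit vector $\tau$,

$$\mathcal R_n(\mathcal H(\tau))\ge cR_n(\tau)-1/n .$$

**Corollary 2.2.** Let $(\psi_i)$ be orthonormal with $S_m<\infty$, and let $\mathcal T$ be any set of unit vectors. Put $\mathcal F=\bigcup_{\tau\in\mathcal T}\mathcal H(\tau)$ and $R_n=\sup_{\tau\in\mathcal T}R_n(\tau)$. Then

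$$cR_n-1/n\le\mathcal R_n(\mathcal F)\le C\Lambda_nR_n .$$

Moreover, $\mathcal R_n(\mathcal F)\to0$ if and only if $R_n\to0$.

*Proof.* Combine Theorem 2.3 with Corollary 2.1, which also gives $\mathcal R_n(\mathcal F)\le CR_{n/\Lambda_n}$. ∎

For these classes, compact or not, sparsity therefore determines the minimax risk up to a logarithmic factor.

**Remark 2.1.** We do not claim that $\hat f$ can be computed efficiently. When $p$ grows, roots with two Haar terms already encode the problem of learning a parity with noise.

## 3. Proof of Theorem 2.1

The proof has three steps. Section 3.1 shows that an atom which overlaps $f$ enough receives a polynomially large weight $\hat\pi$. Other atoms may be needed to cancel parts of these, and they are reached through chains of overlaps. Section 3.2 shows that the atoms not reached in this way can be dropped. Section 3.3 analyzes the selection rule.

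Throughout, $f$, $g$ and $u$ are fixed, and

$$B=n+\|\alpha\|_1,\qquad \kappa=\frac{8(m+\log n)}{n_1},\qquad D_i=\{0<\sqrt f\le B^2e_i\}.$$

We call the index $i$ *visible* if $P_f(D_i)\ge\kappa$.

### 3.1. Locating the visible atoms

**Lemma 3.1.** If $i$ is visible, then $\hat\pi(i)\ge B^{-7m}/S_m$ with probability at least $1-2/n$.

*Proof.* By Tonelli's theorem,

$$\int\ell_iZ\,d\mu^{\otimes m}=\sum_ja_{ij}^m\le S_m .$$

Let $T=B^{5m+1}S_m$ and $F=\{y\in D_i^m:Z(y)>T\ell_i(y)\}$. On $D_i^m$ we have $f^{\otimes m}\le B^{4m}\ell_i^2$. Therefore

$$P_f^{\otimes m}(F)\le B^{4m}\int_F\ell_i^2\le\frac{B^{4m}}T\int\ell_iZ\le n^{-m-1}.$$

So, with probability at least $1-1/n$, none of the tuples used in $\hat\pi$ lies in $F$.

The number of the first $n_1$ observations that fall in $D_i$ is binomial with mean $\nu\ge8(m+\log n)$. By Chernoff's bound it exceeds $\nu/2\ge m$ with probability at least $1-e^{-\nu/8}\ge1-1/n$.

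On both events, some tuple $y$ lies in $D_i^m\setminus F$. It satisfies $0<\ell_i(y)\le Z(y)\le T\ell_i(y)$. Hence $\hat\pi(i)\ge n^{-m}/T\ge B^{-7m}/S_m$. ∎

### 3.2. Removing the atoms that cannot be reached

Form a graph on $\{1,\dots,K\}$ by joining $k$ and $l$ when $a_{i_ki_l}\ge B^{-3}$. Let $V$ be the union of the components that contain some $k$ with $i_k$ visible. Put $v=\sum_{k\in V}\alpha_k\psi_{i_k}$.

**Lemma 3.2.** $\|g-v\|^2\le\|g-u\|^2+K\kappa+4/n$.

*Proof.* Let $w=u-v$. Then

$$\|g-v\|^2=\|g-u\|^2+2\langle g,w\rangle-2\langle v,w\rangle-\|w\|^2 .$$

No edge leaves $V$, so $|\langle v,w\rangle|\le\|\alpha\|_1^2B^{-3}\le1/n$.

Let $D=\bigcup_{k\notin V}D_{i_k}$. None of these indices is visible, so $P_f(D)\le K\kappa$. At a point outside $D$ where $f>0$, we have $e_{i_k}<|g|/B^2$ for all $k\notin V$, and hence $|w|\le|g|/n$. Splitting the integral along $D$ gives

$$|\langle g,w\rangle|\le\sqrt{K\kappa}\,\|w\|+1/n .$$

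The result follows from $2\sqrt{K\kappa}\,\|w\|-\|w\|^2\le K\kappa$. ∎

### 3.3. An inequality for the selection rule

The following bound is of a known type [2, 6]. We include its short proof.

**Lemma 3.3.** Conditionally on the first part of the sample, every candidate $s$ of positive weight satisfies

$$\mathbb E\,\rho^2(f,\hat f)\le C\{\rho^2(f,q_s)+\Delta_s+1/n_2\}.$$

*Proof.* Write $d_s=\rho(f,q_s)$. For a pair $s,s'$ put $t=t_{ss'}$, $w=(\sqrt{q_s}+\sqrt{q_{s'}})/2$ and $h=\sqrt f-w$. Then $|t|\le1$, $2tw=\sqrt{q_{s'}}-\sqrt{q_s}$ and $\int tw^2=0$. Both $\|tw\|$ and $\|h\|$ are at most $(d_s+d_{s'})/2$. Expanding $f=(w+h)^2$, we obtain

$$\int tf=\tfrac12(d_s^2-d_{s'}^2)+\int th^2\le\tfrac54d_s^2-\tfrac18d_{s'}^2,\qquad \int t^2f\le2(d_s^2+d_{s'}^2).$$

Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\log\int e^{t/32}f\le\tfrac1{32}\big(2d_s^2-d_{s'}^2/16\big).$$

Apply Markov's inequality and a union bound with weights $W(s)W(s')$. With probability at least $1-e^{-x}$, all pairs satisfy

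$$P_{n_2}t_{ss'}\le2d_s^2-d_{s'}^2/16+\Delta_s+\Delta_{s'}+32x/n_2 .$$

On this event $\gamma(s)\le2d_s^2+2\Delta_s+32x/n_2$. As $t_{\hat ss}=-t_{s\hat s}$, we also have

$$\gamma(\hat s)\ge d_{\hat s}^2/16-2d_s^2-2\Delta_s-32x/n_2 .$$

Hence $d_{\hat s}^2\le64(d_s^2+\Delta_s)+(1024x+16)/n_2$. Integrating over $x$ proves the lemma. ∎

### 3.4. The risk bound

*Proof of Theorem 2.1.* Put $L=m\log B+\log S_m$ and $\epsilon^2=\|g-u\|^2+KL/n$. Since $\rho^2\le2$, we may assume that $\epsilon$ is below a small absolute constant. In particular $K\le n$.

Order $V$ so that each vertex either has a visible index or is adjacent to an earlier vertex. Round each $n^2\alpha_k$ to a nearest integer $z_k$, and let $s$ be the resulting sequence. Then $\|v-u_s\|\le1/n$. Since $\kappa\le CL/n$, Lemma 3.2 gives $\|g-u_s\|\le C\epsilon<1$. Thus $V\neq\emptyset$ and $u_s\ne0$, so $s$ is a candidate. Moreover,

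$$\rho(f,q_s)\le\big\|g-u_s/\|u_s\|\big\|\le2\|g-u_s\|\le C\epsilon .$$

By Lemma 3.1, outside an event of probability $2K/n$, every numerator in (2.1) is at least $B^{-7m}/S_m$. Since $k\le B$ and $1+|z_k|\le B^3$, every denominator is at most $B^{10}$. Hence $\log(1/W(s))\le17KL$, and Lemma 3.3 bounds the conditional risk by $C\epsilon^2$. The exceptional event contributes at most $4K/n$. ∎

## 4. Proofs of Theorems 2.2 and 2.3

We use Fano's inequality [19] in the following form. Suppose that $N\ge16$ densities $f_i$ are pairwise at distance at least $\epsilon$, and that $n\,\mathrm{KL}(f_i,f_*)\le\frac14\log N$ for all $i$ and some density $f_*$. Then their minimax risk is at least $\epsilon^2/8$. Recall also that $\mathrm{KL}(f,f_*)\le\int(f-f_*)^2/f_*$.

### 4.1. Necessity of the overlap condition

*Proof of Theorem 2.2.* Fix an index, labeled $0$, and $\delta\in(0,1]$. Suppose that $N\ge16$ other indices, labeled $1,\dots,N$, satisfy $a_{0i}\ge\delta$. Let $w_i=\min(e_0,e_i)$. Since $e_0e_i=w_i\max(e_0,e_i)$, we have $\|w_i\|\ge\delta/\sqrt2$.

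Put $\psi_0=e_0$. By Lyapunov's convexity theorem, we can successively choose $\psi_i$ with $|\psi_i|=w_i$ and $\psi_i\perp\psi_0,\dots,\psi_{i-1}$. Let all other atoms be zero. Take

$$n=\big\lceil(80(m_0+s_0)/\delta^2)^2\big\rceil,\qquad t^2=5(m_0\log n+s_0)/n .$$

Then $t\le\delta/4$, because $\log n\le\sqrt n$. The unit vectors

$$g_i=\sqrt{1-t^2}\,\psi_0+t\psi_i/\|\psi_i\|$$

have coefficients at most one and satisfy $0\le g_i\le2e_0$. Therefore $\rho^2(g_i^2,g_j^2)=2t^2$ for $i\ne j$, and

$$\mathrm{KL}(g_i^2,e_0^2)\le9\|g_i-e_0\|^2\le18t^2 .$$

If $\log N\ge72nt^2$, Fano's inequality gives a risk of at least $t^2/4$, contrary to the hypothesis. Thus $\log N<360(m_0\log n+s_0)$. Using $m_0\log(m_0+s_0)\le m_0\log m_0+s_0$, we conclude that

$$\#\{j:a_{0j}\ge\delta\}\le e^{C(s_0+m_0\log(2m_0))}\,\delta^{-1440m_0}.$$

Take $m=\lceil1440m_0\rceil+1$ and sum over $\delta=2^{-k}$. ∎

### 4.2. The ideal risk as a lower bound

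The loss involves only the modulus of a root. We therefore place a small perturbation on a background that is large enough to fix its sign on a substantial set.

*Proof of Theorem 2.3.* Assume $\tau_i\ge0$ and let $t_i=\min(\tau_i,n^{-1/2})$. Choose a finite set $J$ with $T=\sum_{i\in J}t_i^2\ge R_n(\tau)/2$. Note that $T\le1$. Put

$$\sigma^2=\sum_{i\in J}t_i^2\psi_i^2,\qquad G=\sum_{i\in J}\varepsilon_i\tau_i\psi_i+\sum_{i\notin J}\tau_i\psi_i,\qquad E=\{|G|\ge\sigma/2\}.$$

For independent random signs $\varepsilon_i$, the Paley–Zygmund inequality and symmetry show that each point lies in $E$ with probability at least $3/32$. Fix the signs so that $\int_E\sigma^2\ge T/11$.

Let $\xi_i$, $i\in J$, be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. With $\eta=1/176$, define

$$H=\eta\sum_{i\in J}\xi_it_i\psi_i,\qquad g=G+H,\qquad f_\xi=g^2/\|g\|^2 .$$

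Since $\|g\|\ge1-\eta$, we have $f_\xi\in\mathcal H(\tau)$.

The density $f_\xi(y)$ is smooth in $\xi$, and its gradient vanishes wherever $f_\xi(y)=0$. The Fisher information of the sample in a direction $v$ is at most $4n\|\partial_vg\|^2/\|g\|^2\le|v|^2$. By the van Trees inequality [14], every estimator of $v\cdot\xi$ has Bayes mean squared error at least $|v|^2/(1+\pi^2)\ge|v|^2/11$. Apply this to $H(y)$ and integrate over $y\in E$. For every estimator $\hat H$,

$$\mathbb E\int_E(\hat H-H)^2\ge\eta^2T/121 . \tag{4.1}$$

Given any density estimator $\tilde f$, take $\hat H=\operatorname{sgn}(G)\tilde f^{1/2}-G$, with $\operatorname{sgn}0=1$. Then

$$|\hat H-H|\le\big|\tilde f^{1/2}-f_\xi^{1/2}\big|+\big|f_\xi^{1/2}-|g|\big|+\big||g|-\operatorname{sgn}(G)g\big| .$$

The second term has norm $|1-\|g\||\le2|\langle G,H\rangle|+\|H\|^2$. Its root mean square is at most $2\eta/\sqrt n+\eta^2\sqrt T$.

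The third term vanishes unless $|H|>|G|$, and it is then at most $2|H|$. On $E\cap\{\sigma>0\}$ it is therefore at most $4H^2/\sigma$, and it is zero where $\sigma=0$. Since $\mathbb EH^4\le3\eta^4\sigma^4$, its mean squared norm on $E$ is at most $48\eta^4T$.

By (4.1) and the triangle inequality,

$$\big(\mathbb E\rho^2(f_\xi,\tilde f)\big)^{1/2}\ge\frac{\eta\sqrt T}{11}-8\eta^2\sqrt T-\frac{2\eta}{\sqrt n}=\eta\Big(\frac{\sqrt T}{22}-\frac2{\sqrt n}\Big).$$

The theorem follows. ∎

## 5. Application to spatial adaptation

We first bound the overlap sums of wavelet bases. We then calculate the minimax rate under (1.1) and compare it with adaptive partitioning.

### 5.1. High-dimensional wavelet bases

Let $\phi$ and $\psi$ be functions of unit norm on $\mathbb R$, bounded in modulus by $C_0(1+|y|)^{-2}$. For $\chi\in\{\phi,\psi\}$ and $j,k\in\mathbb Z$, let $\chi_{jk}(y)=2^{j/2}\chi(2^jy-k)$. By a *wavelet basis* we mean an orthonormal basis of $L^2(\mathbb R^p)$ or $L^2([0,1]^p)$ whose elements are products of such functions, one in each coordinate. This includes the isotropic and the tensor forms of the Haar, Daubechies and Meyer bases.

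**Lemma 5.1.** Every wavelet basis has $S_4\le C_1^p$, where $C_1$ depends only on $C_0$.

*Proof.* Affinities of products factorize. It is therefore enough to bound $S_4$ for the one-dimensional family of all the $\chi_{jk}$.

Let $w(y)=(1+|y|)^{-2}$, $d\ge0$ and $z=2^{-d}k'-k$. Then

$$\int|\chi_{jk}\,\chi'_{j+d,k'}|\le C_0^22^{-d/2}\int w(z+2^{-d}y)w(y)\,dy\le CC_0^22^{-d/2}w(z).$$

The last inequality is immediate for $|z|\le1$. Otherwise it follows by splitting the integral at $|y|=2^{d-1}|z|$.

The fourth powers sum to $O(2^{-d})$ over $k'$ and to $O(2^{-2d})$ over $k$. Both bounds are summable in $d$. ∎

Corollary 2.1 now gives the following.

**Theorem 5.1** (Ideal spatial adaptation). For every wavelet basis and every density $f$,

$$\mathbb E_f\,\rho^2(f,\hat f)\le C\sum_{\psi}\min\Big\{\langle\sqrt f,\psi\rangle^2,\ \frac{p+\log n}n\Big\},$$

where the sum is over the whole basis and $C$ depends only on $C_0$.

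### 5.2. Convergence rate

The isotropic Haar basis of $[0,1]^p$ consists of the constant function and $2^p-1$ wavelets on each dyadic cube. Let $\mathcal S(p,\beta,A)$ be the set of densities whose nonnegative root satisfies (1.1) in this basis.

**Theorem 5.2.** For $\beta>1/2$, $A\ge1$, and all $p\ge1$ and $n\ge2$,

$$\mathcal R_n\big(\mathcal S(p,\beta,A)\big)\asymp\min\Big\{1,\frac{p+\log n}n\Big\}^{1-\frac1{2\beta}},$$

with constants depending only on $\beta$ and $A$. The estimator $\hat f$ attains this rate without knowing $\beta$ or $A$.

*Proof.* The upper bound follows from Theorem 5.1 and

$$\sum_k\min(A^2k^{-2\beta},\lambda)\le C_\beta A^{1/\beta}\lambda^{1-1/(2\beta)} .$$

For the lower bound, put $q=1/\beta<2$ and $t^2=c_1\min\{1,(p+\log n)/n\}$, where $c_1=c_1(\beta)$ is small.

*Choice of atoms.* Let $K$ be the largest power of two with $Kt^q\le1/8$. Let $j\ge0$ be the largest level whose number of cubes $N=2^{jp}$ satisfies $Nt^2\le1/4$. Call a wavelet of level $j$ *eligible* if its factor in the first coordinate is a mother wavelet. There are $M=2^{p-1}N$ of these, and $M\ge\max(2^{p-1},t^{-2}/8)$. The ratio $U=M/K$ therefore satisfies

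$$\log U\ge\max\{(2-q)\log(1/t),\ p\log2-q\log(1/t)\}.$$

Also $p+\log(1/t)\ge(p+\log n)/5$. This is clear if $p\ge\frac14\log n$, and otherwise it follows from $t^2\le n^{-1/2}$. Hence

$$\log U\ge c_2(p+\log n), \tag{5.1}$$

where $c_2$ depends on $\beta$ but not on $c_1$. For small $c_1$ we have $K,U\ge16$.

List the eligible wavelets cube by cube, and cut the list into $K$ consecutive groups of size $U$. All these numbers are powers of two, so each cube meets at most $\max(1,K/N)$ groups. A word $\omega\in\{1,\dots,U\}^K$ selects one wavelet $\psi_k$ from each group.

*A nonnegative perturbation.* For signs $\varepsilon_k$, put

$$H=t\sum_k\varepsilon_k\psi_k,\qquad D=t^2\sum_k\psi_k^2,\qquad Q=\frac{H^2-D}2=t^2\sum_{k<l}\varepsilon_k\varepsilon_l\psi_k\psi_l .$$

We have $D\le t^2\max(N,K)\le1/4$. Therefore

$$g=1+H+Q=\tfrac12\big((1+H)^2+1-D\big)>0 .$$

The term $Q$ secures positivity, and we now check that it preserves sparsity. At most $K^2/N$ of the products $\psi_k\psi_l$ are nonzero. Each of these is $\sqrt N$ times a wavelet of level $j$ that is not eligible. For random signs, a coefficient of $Q$ that collects $r$ products has $q$th absolute moment at most $(rt^4N)^{q/2}\le rt^{2q}N$. These moments sum to at most $K^2t^{2q}\le1/64$.

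By Khintchine's inequality and $D\le1/4$, we also have $\mathbb E\int(g^2-1)^2\le C\int D=CKt^2$. Markov's inequality now gives, for each $\omega$, signs for which the coefficients of $g$ on the nonconstant wavelets satisfy

$$\sum|\theta|^q\le\tfrac12,\qquad\text{and}\qquad\int(g^2-1)^2\le CKt^2 . \tag{5.2}$$

Let $f_\omega=g^2/\|g\|^2$, and note that $1\le\|g\|\le C$. The $k$th largest nonconstant coefficient of $\sqrt{f_\omega}$ is at most $(2k)^{-\beta}\le(k+1)^{-\beta}$. Hence $f_\omega\in\mathcal S(p,\beta,1)$. By (5.2), $\mathrm{KL}(f_\omega,1)\le CKt^2$.

*Packing.* A greedy choice gives at least $U^K/(2^KU^{K/2})\ge U^{K/4}$ words that differ pairwise in at least $K/2$ places. The eligible coefficients alone show that the corresponding densities are at squared distance at least $cKt^2$. By (5.1), the condition of Fano's inequality holds when $c_1$ is small. The risk is thus at least $cKt^2\ge c't^{2-q}$, as required. ∎

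### 5.3. Comparison with adaptive partitioning

A binary partition is obtained from $[0,1]^p$ by repeatedly halving a cell along one coordinate. As in [15], let $\Theta_I$ be the set of densities that are constant on the cells of a binary partition of size $I$.

**Proposition 5.1.** Let $\beta>1/2$.

(a) There is $f\in\mathcal S(p,\beta,1)$ such that, for $n\le2^{p-1}$, every histogram on a data-dependent binary partition is at distance at least $c_\beta>0$ from $f$.

(b) If $A$ is large enough in terms of $\beta$, then for every $I$,

$$\sup_{f\in\mathcal S(1,\beta,A)}\ \inf_{q\in\Theta_I}\rho^2(f,q)=2 .$$

*Proof.* (a) Let $\chi$ be the product of the $p$ mother wavelets. Put $\eta=2^{-\beta}$ and $\sqrt f=(1+\eta\chi)/\sqrt{1+\eta^2}$.

On a cell that has not been cut in every coordinate, $\chi$ has mean zero. Every constant then has mean squared distance at least $\eta^2/2$ from $\sqrt f$ on that cell.

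The other cells have volume at most $2^{-p}$, so those containing data have total volume at most $1/2$. On the empty ones the histogram vanishes, while $f\ge(1-\eta)^2/2$. Hence $\rho^2\ge\frac14\min(\eta,1-\eta)^2$.

(b) Let $f$ be uniform on $[0,2^{-L}]$. Its root satisfies $|\theta|_{(k)}\le2^{-(k-1)/2}$ for every $L$. Every $q\in\Theta_I$ is bounded by $2^I$, so $\int\sqrt{fq}\le2^{(I-L)/2}$. Let $L\to\infty$. ∎

Part (b) shows that Lemma 4.1 of [15] cannot hold uniformly under (1.1) alone. The count of cells in its proof omits the cuts needed to reach a small cube.

## 6. Estimation of functions of bounded variation

Let $V(g)$ be the total variation of $g$ on $[0,1]^2$, summed over the two coordinate directions. Section 5 of [15] states the rate $n^{-1/4}(\log n)^{3/4}$ in Hellinger distance, by an argument that uses the variation of $\sqrt f$. Bounded sets in this space are not relatively compact in $L^2$. The exact rate is $(\log n/n)^{1/4}$.

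**Theorem 6.1.** For fixed $V_0\ge4$, the densities on $[0,1]^2$ with $V(\sqrt f)\le V_0$ have minimax risk $\mathcal R_n\asymp\sqrt{\log n/n}$.

*Proof.* Cohen, DeVore, Petrushev and Xu [9] proved that the $k$th largest nonconstant Haar coefficient of $g$ is at most $CV(g)/k$. Theorem 5.2 with $\beta=1$ gives the upper bound.

Each two-dimensional Haar wavelet has variation at most $8$. By (5.2) with $q=1$, the densities used in the lower bound of that theorem satisfy $V(\sqrt f)\le4$. ∎

## 7. Application to sums of boxes and of Gaussians

Theorem 2.1 does not require orthogonality. We give two examples with highly redundant dictionaries.

### 7.1. Dyadic boxes

Let the atoms be $|R|^{-1/2}\mathbf 1_R$, where $R$ runs over all products of dyadic intervals in $[0,1]^p$.

**Theorem 7.1.** Suppose that, for every $K$, the root $\sqrt f$ is within $AK^{-r}$ of a combination of $K$ such atoms with $\|\alpha\|_1\le AK$. Then an estimator that does not depend on $r$ or $A$ satisfies

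$$\mathbb E_f\,\rho^2(f,\hat f)\le C_A\Big(\frac{\log(2p)\log n}n\Big)^{\frac{2r}{2r+1}} .$$

*Proof.* At a distance of $k$ levels, a dyadic interval has $2^k$ descendants and at most one ancestor. Each has affinity $2^{-k/2}$ with it. For $m\ge4$ this gives $S_m\le(1+2^{3-m/2})^p$. With $m=\lceil2\log_2(4p)\rceil$ we get $\log S_m\le2$. Apply Theorem 2.1 and optimize over $K$. ∎

This class contains the class of complexity index $r$ of [15], without the condition $\int f^2<\infty$. In addition, the boxes may overlap, carry negative weights, and be arbitrarily small.

### 7.2. Gaussian atoms

Let $\mathcal G$ be the set of square roots of all nondegenerate Gaussian densities on $\mathbb R^p$. No bound is placed on their means or covariances.

**Theorem 7.2.** There is an estimator such that, for every density $f$, every root $g$, and every combination $u$ of $K\ge1$ elements of $\mathcal G$ with $\|\alpha\|_1\le n$,

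$$\mathbb E_f\,\rho^2(f,\hat f)\le C\Big\{\|g-u\|^2+\frac{Kp^2\log n}n\Big\}.$$

In particular, if $g/A$ lies in the closed convex hull of $\mathcal G\cup(-\mathcal G)$, the risk is at most $CAp\sqrt{\log n/n}$.

*Proof.* We may assume $p\le n$. Take as dictionary a maximal $n^{-2}$-separated subset of $\mathcal G$. Replacing the atoms of $u$ by nearby dictionary elements changes $u$ by at most $1/n$.

To count the atoms having affinity at least $\delta$ with a given one, make an affine change of variables so that the given one corresponds to $N(0,I)$. Its affinity with the root of $N(\nu,\Sigma)$ is

$$\exp\Big(-\tfrac14\nu^{\top}(I+\Sigma)^{-1}\nu\Big)\prod_{l=1}^p\Big(\frac{2\sqrt{\lambda_l}}{1+\lambda_l}\Big)^{1/2},$$

where the $\lambda_l$ are the eigenvalues of $\Sigma$. Every factor is at most one. An affinity of at least $\delta$ therefore forces $\delta^4/4\le\lambda_l\le4\delta^{-4}$ and $|\nu|^2\le20\delta^{-5}$.

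On this convex parameter set, the Fisher information is at most $C\delta^{-8}$ in the Euclidean norm on $(\nu,\Sigma)$. So the root is a $C\delta^{-4}$-Lipschitz function of the parameters. A volume argument bounds the count by $(Cn/\delta)^{Cp^2}$. Hence $\log S_m\le Cp^2\log n$ for some $m\le Cp^2$, and Theorem 2.1 gives the first claim.

For the second, Maurey's sampling argument [4] provides, for each $K$, a combination with $\|\alpha\|_1\le A$ and $\|g-u\|^2\le2A^2/K$. Optimize over $K$, noting that $A\ge1$ and that the bound is trivial when $Ap\sqrt{\log n/n}\ge1$. ∎

The last class is nonparametric and invariant under all affine maps, and its sample complexity is at most quadratic in the dimension, up to a logarithm.

## References

[1] Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* **67**.

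[2] Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* **46**.

[3] Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207**.

[4] Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39**.

[5] Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37**.

[6] Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**.

[7] Birgé, L. (2007). Model selection for Poisson processes. *IMS Lecture Notes Monogr. Ser.* **55**.

[8] Bunea, F., Tsybakov, A., Wegkamp, M. and Barbu, A. (2010). SPADES and mixture models. *Ann. Statist.* **38**.

[9] Cohen, A., DeVore, R., Petrushev, P. and Xu, H. (1999). Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.* **121**.

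[10] Donoho, D. (1993). Unconditional bases are optimal bases for data compression and for statistical estimation. *Appl. Comput. Harmon. Anal.* **1**.

[11] Donoho, D. and Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**.

[12] Donoho, D., Johnstone, I., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24**.

[13] Donoho, D., Liu, R. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**.

[14] Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**.

[15] Liu, L. and Wong, W. H. (2014). Multivariate density estimation via adaptive partitioning (I): sieve MLE. arXiv:1401.2597.

[16] Pérez, J. M. and Berger, J. (2002). Expected-posterior prior distributions for model selection. *Biometrika* **89**.

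[17] Pinheiro, A. and Vidakovic, B. (1997). Estimating the square root of a density via compactly supported wavelets. *Comput. Statist. Data Anal.* **25**.

[18] Reynaud-Bouret, P., Rivoirard, V. and Tuleau-Malot, C. (2011). Adaptive density estimation: a curse of support? *J. Statist. Plann. Inference* **141**.

[19] Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
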